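\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\bS}{\mathbf S_n}
\newcommand{\bX}{\mathbf X_n}
\newcommand{\bSig}{\boldsymbol\Sigma_n}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{center}
{\bf\large Divergence of All Moments of the Large Dimensional Sample Precision Matrix for Transcendentally Spaced Atoms}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The linear shrinkage estimator of the precision matrix due to Bodnar, Gupta and Parolya is asymptotically optimal, almost surely, under a moment condition on the i.i.d.\ variables that generate the data. We show that this cannot be extended to its risk. Let $p/n\to c\in(0,\infty)$, let the population eigenvalues be bounded away from zero and infinity, and suppose that the generating law has three atoms whose two spacings have a transcendental ratio. Then every moment of positive order of the norm of the (pseudo-)inverse sample covariance matrix eventually exceeds $\exp\{r^2(\log r)^{1/1000}\}$, where $r=\min(p,n)$. With two algebraically independent ratios the bound becomes $\exp\{r^{2+1/1000}\}$. For $c<1$ and well-conditioned targets, the risk of the shrinkage estimator obeys the same bounds. The first bound is sharp up to the power of the logarithm for almost every three-point support with rational probabilities. The main step is a construction, for every transcendental $\theta$, of $k\times k$ matrices over $\{0,1,\theta\}$ whose inverses outgrow $e^{Ck^2}$ for every $C$, although only $3^{k^2}$ such matrices exist. It uses Strassen's multiplication algorithm.
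\end{abstract}

\section{Introduction}

Portfolio weights, discriminant rules and spatial filters all require an estimate of the precision matrix. When the dimension $p$ is comparable to the sample size $n$, the inverse of the sample covariance matrix $\bS$ is a poor estimate. Bodnar et al.\ (2013) proposed to shrink this inverse, or the Moore--Penrose inverse $\bS^+$, linearly towards a target. They found the almost sure limit of $p^{-1}\|\bS^+\|_F^2$. For $p/n\to c<1$ they also constructed an estimator which asymptotically attains the smallest Frobenius loss in its class, almost surely. The only condition on the law of the underlying variables is a moment of order $4+\varepsilon$. This approach has been developed further by Bodnar and Parolya (2024) and Bodnar et al.\ (2026).

Estimators are usually compared by their expected loss. The simulations of Bodnar et al.\ (2013) report a ratio of expected losses, and the optimality theorem of Ledoit and Wolf (2004) for the covariance matrix holds in quadratic mean. It is therefore natural to ask whether the theory for the precision matrix also holds in the mean, at least for bounded data and small $c$.

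For normal data the required inverse moments are available (see Cook and Forzani (2011), Sarkar et al.\ (2026)). Mourtada (2022) bounded them for sufficiently small $p/n$ under a small-ball condition, which excludes atoms. For general laws, Rudelson and Vershynin (2009) and Tikhomirov (2016) bound the smallest singular value of the data matrix outside an event of exponentially small probability. If the law has atoms, the expected loss depends on what happens inside that event. Exact singularity is harmless, since one can use $\bS^+$ or condition on full rank. The difficulty comes from samples which have full rank and are nearly singular.

The aim of this paper is to show that such samples rule out a distribution-free theory in the mean, for every $c$ and every positive power of the loss. Three atoms with transcendental spacing suffice, whatever their probabilities. Log-transformed counts are an example.

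A given sample made of finitely many fixed atoms has probability at least $e^{-Cpn}$. To outweigh this for every $C$ and every moment, we need $k\times k$ matrices $G$ over a fixed alphabet with $k^{-2}\log\|G^{-1}\|_2\to\infty$. The constructions known to us do not reach this scale. For zero-one matrices the largest possible norm of the inverse is $k^{(1/2+o(1))k}$ (Alon and V\~u (1997)). The closest work is that of Abrams et al.\ (2022). They store a number of digits of order $k^2$ in a characteristic polynomial and obtain eigenvalue gaps $e^{-ak^2}$, both explicitly and by the pigeonhole principle. The scale $e^{-ak^2}$ is the natural limit of pigeonholing, because there are only $e^{O(k^2)}$ matrices.

We pass this limit by using the same digits many times. The pigeonhole principle supplies one small number $z$. We then represent $m$ copies of $z$ in a matrix with far fewer than $m$ times the entries needed for one copy, and connect the copies in series. That fast matrix multiplication makes repeated evaluation cheaper is known in circuit complexity (see Paul (1976)). Here, however, zero entries count towards the size, so the seven products of Strassen (1969) must also be packed into one dense block. The polynomial identity which does this was suggested by interference alignment (Cadambe and Jafar (2008)).

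Section 2 fixes the model. Section 3 states the lower bounds and two upper bounds which delimit them. Section 4 treats the shrinkage estimator, Section 5 gives examples and Section 6 summarizes. All proofs are collected in the appendix (Section 7).

\section{Assumptions and notations}

We use the model of Bodnar et al.\ (2013).

\begin{itemize}
\item $\bX$ is a $p\times n$ matrix of i.i.d.\ real variables with a fixed law $\mu$ of mean zero and variance one. The covariance matrix $\bSig$ is nonrandom, and
\[
\bS=\frac1n\bSig^{1/2}\bX\bX'\bSig^{1/2},\qquad r=\min(p,n).
\]
\item $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The smallest nonzero singular value of $M$ is $s_+(M)$, with $s_+(0)=\infty$.
\item Given two atoms $a_0\ne a_1$ of $\mu$, let $d(\mu)$ be the transcendence degree over $\mathbb Q$ of the field generated by the ratios
\begin{equation}\label{ratios}
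\frac{a-a_0}{a_1-a_0},\qquad a\text{ an atom of }\mu .
\end{equation}
This field does not depend on $a_0,a_1$. We put $d(\mu)=0$ if there are fewer than two atoms. Thus $d(\mu)\ge1$ means that some ratio is transcendental, and $d(\mu)\ge2$ that two ratios are algebraically independent.
\item $w_1(r)=(\log r)^{1/1000}$ and $w_2(r)=r^{1/1000}$.
\item $C$ is a constant which may change from line to line and never depends on the size of a matrix.
\end{itemize}

Two assumptions appear below.
\begin{description}
\item[(A1)] The eigenvalues of $\bSig$ lie in a fixed interval $[h_0,h_1]\subset(0,\infty)$.
\item[(A2)] The empirical spectral distribution of $\bSig$ converges weakly, and $\mu$ has a finite moment of order $4+\varepsilon$ for some $\varepsilon>0$.
\end{description}
Together they are the assumptions of Bodnar et al.\ (2013). We need (A2) only in Proposition 4.1. Under (A1),
\begin{equation}\label{compare}
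\frac{n}{h_1s_+(\bX)^2}\le\|\bS^+\|_2\le\frac{n}{h_0s_+(\bX)^2}.
\end{equation}

\section{Moments of the inverse and pseudo-inverse sample covariance matrix}

\subsection{Lower bounds}

The first theorem is deterministic and is the core of the paper.

\begin{theorem}
\begin{enumerate}
\item[(i)] Let $\theta_1$ be a transcendental real number. For all large $k$ there is an invertible $k\times k$ matrix $G$ with entries in $\{0,1,\theta_1\}$ such that
\[
\|G^{-1}\|_2\ge\exp\{k^2(\log k)^{1/700}\}.
\]
\item[(ii)] Let $\theta_1,\theta_2$ be algebraically independent real numbers. For all large $k$ there is an invertible $k\times k$ matrix $G$ with entries in $\{0,1,\theta_1,\theta_2\}$ such that
\[
\|G^{-1}\|_2\ge\exp\{k^{2+1/700}\}.
\]
\end{enumerate}
\end{theorem}

No approximation property of $\theta_1$ is assumed, and the bounds hold for all large $k$, not merely along a subsequence. Because the exponents grow faster than $k^2$, a single sample of this kind outweighs its own improbability.

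\begin{theorem}
Assume (A1), and let $d(\mu)\ge j$ with $j\in\{1,2\}$. Let $p,n\to\infty$ with $\max(p,n)\le r\,w_j(r)$, which includes $p/n\to c$ for every $c\in(0,\infty)$. Then for every $q>0$ and all large $n$,
\begin{equation}\label{main}
E\left[\|\bS^+\|_2^q\,\mathbf 1\{\operatorname{rank}\bS=r\}\right]\ge\exp\{r^2w_j(r)\}.
\end{equation}
The same holds if the sample mean is subtracted in $\bS$, with the indicator of rank $\min(p,n-1)$.
\end{theorem}

The law $\mu$ need not have finite support. Since $\|\bS^+\|_2\le\|\bS^+\|_F\le\tr\bS^+$, neither $p^{-1}\|\bS^+\|_F^2$ nor $p^{-1}\tr\bS^+$ converges in any $L^q$, $q>0$. The indicator shows that this is not caused by the convention adopted for samples of deficient rank. For $j=2$ the theorem allows $n=\lfloor p^{1.001}\rfloor$, so the divergence persists when $p/n$ tends to zero at a small polynomial rate.

\subsection{Upper bounds}

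The next theorem, which uses standard tools, shows how far Theorem 3.2 could itself be strengthened.

\begin{theorem}
Assume (A1) and $p/n\to c\in(0,\infty)$. Let $\mu$ have finite support and rational probabilities.
\begin{enumerate}
\item[(i)] If $d(\mu)=0$ and $c\ne1$, then $\sup_nE\|\bS^+\|_2^q<\infty$ for every $q>0$.
\item[(ii)] For Lebesgue-almost every $\theta$, if the set of ratios (\ref{ratios}) is $\{0,1,\theta\}$, then every realization satisfies $\|\bS^+\|_2\le\exp(Cn^2\log n)$ for all large $n$.
\end{enumerate}
\end{theorem}

By (ii), the factor $w_1(r)$ in (\ref{main}) cannot in general be replaced by a function growing faster than $\log r$. In particular, the cases $j=1$ and $j=2$ really differ. Part (i) and Theorem 3.2 show that there is no critical moment and no critical ratio.

\begin{corollary}
Under the assumptions of Theorem 3.3, fix any $c\ne1$ and any $q>0$. Then $E\|\bS^+\|_2^q$ is bounded in $n$ if and only if $d(\mu)=0$.
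\end{corollary}

\section{Risk of the linear shrinkage estimator}

\subsection{Case $c<1$}

Let $\bPi_0$ be a nonrandom positive definite target whose condition number is bounded in $n$. The estimator of Bodnar et al.\ (2013, Section 4) is
\begin{equation}\label{olse}
\widehat\bPi=\hat\alpha\,\bS^{-1}+\Bigl(1-\frac pn-\hat\alpha\Bigr)\frac{\tr(\bS^{-1}\bPi_0)}{\|\bPi_0\|_F^2}\,\bPi_0,
\end{equation}
where
\begin{equation}\label{alpha}
\hat\alpha=1-\frac pn-\frac{n^{-1}(\tr\bS^{-1})^2\|\bPi_0\|_F^2}{\|\bS^{-1}\|_F^2\|\bPi_0\|_F^2-(\tr(\bS^{-1}\bPi_0))^2}.
\end{equation}
If the denominator vanishes, then (\ref{olse}) does not depend on $\hat\alpha$, and we put $\hat\alpha=0$.

\begin{theorem}
Assume (A1), $p/n\to c\in(0,1)$ and $d(\mu)\ge j$ with $j\in\{1,2\}$. For every $q>0$ and all large $n$,
\[
E\|\widehat\bPi-\bSig^{-1}\|_F^q\ge\exp\{p^2w_j(p)\}.
\]
This holds however $\widehat\bPi$ is defined for singular $\bS$. It remains true if (\ref{alpha}) is replaced by any other function of the data.
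\end{theorem}

Thus no change of $\hat\alpha$ repairs the estimator. A cutoff on the smallest eigenvalue does. Let $\widehat\bPi_+$ be (\ref{olse}) with $\hat\alpha$ replaced by $\max(\hat\alpha,0)$, and let $\widehat\bPi_+=0$ for singular $\bS$. Define the excess loss of a matrix $M$ by
\[
\mathcal E(M)=\frac1p\|M-\bSig^{-1}\|_F^2-\min_{\alpha,\beta}\frac1p\|\alpha\bS^++\beta\bPi_0-\bSig^{-1}\|_F^2 .
\]

\begin{proposition}
Assume (A1), (A2) and $p/n\to c\in(0,1)$. Then
\[
E\,\mathcal E\bigl(\widehat\bPi_+\mathbf 1\{\lambda_{\min}(\bS)\ge1/n\}\bigr)\to0 .
\]
If $\mu$ has finite support, rational probabilities and $d(\mu)=0$, then also $E\,\mathcal E(\widehat\bPi_+)\to0$.
\end{proposition}

\subsection{Case $c>1$}

For $\bSig=\sigma I$, Bodnar et al.\ (2013, Section 3.2) estimate $\sigma^{-1}$ consistently by $n^{-1}(p/n-1)\tr\bS^+$. If $d(\mu)\ge1$, Theorem 3.2 shows that every moment of positive order of this estimator, including its mean, tends to infinity.

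\section{Examples}

Each law below is standardized to mean zero and variance one, which does not change $d(\mu)$. Each has moments of all orders. We assume (A1) and $p/n\to c\ne1$.

\begin{itemize}
\item For the uniform law on $\{0,1,22/7\}$ or on $\{0,1,\sqrt2\}$, all moments of $\|\bS^+\|_2$ are bounded. For the uniform law on $\{0,1,\pi\}$ they all diverge.
\item Let $K$ be Poisson or negative binomial. The law of $\log(1+K)$ has the atoms $0,\log2,\log3$. The ratio $\log3/\log2$ is transcendental by the Gelfond--Schneider theorem, so the lower bounds apply with $j=1$.
\item For the uniform law on $\{0,1,e,e^{\sqrt2}\}$ they apply with $j=2$, by the Lindemann--Weierstrass theorem. The same is true of almost every four-point support.
\end{itemize}

The criterion used in the simulations of Bodnar et al.\ (2013) is
\[
\mathrm{PRIAL}(M)=\Bigl(1-\frac{E\|M-\bSig^{-1}\|_F^2}{E\|\bS^+-\bSig^{-1}\|_F^2}\Bigr)\cdot100\%.
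\]
When $d(\mu)\ge1$ it tends to $100\%$ even for $M=0$. A simulation would not show this. The samples we construct are far too rare to be drawn, and our bounds take effect only in extremely large dimensions. The results restrict what can be proved about expected losses and do not conflict with almost sure limits.

\section{Summary}

For i.i.d.\ generating variables and well-conditioned covariance matrices, three atoms with transcendental spacing make every moment of positive order of $\|\bS^+\|_2$ diverge, at every limiting ratio $c$. For $c<1$ and well-conditioned targets the linear shrinkage estimator inherits this divergence, while an eigenvalue cutoff restores its optimality in the mean under (A2).

We have not optimized the exponents. For almost every three-point support with rational probabilities, the order of $\log E\|\bS^+\|_2^q$ lies between $n^2(\log n)^{1/1000}$ and $n^2\log n$. The exact power of the logarithm remains open.

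\section{Appendix}

\noindent\textbf{Proof of Theorem 3.1.}
Let $\mathcal A$ be the alphabet in (i) or (ii), and let $\mathcal B=\mathcal A\cup(-\mathcal A)$. Define the \emph{cost} $\chi(T)$ of a real matrix $T$ as the smallest order of an invertible matrix $G$ over $\mathcal B$ such that $T$ is a submatrix of $G^{-1}$, with $\chi(T)=\infty$ if there is none.

The cost is at least the number of rows and the number of columns of $T$. It does not increase under transposition, negation, permutation of rows or columns, or passage to a submatrix. Write $v_N(\lambda)=(1,\lambda,\dots,\lambda^{N-1})'$. The block manipulations in the next lemma are of a kind familiar from algebraic complexity (cf.\ Valiant (1979)).

\begin{lemma}
\begin{enumerate}
\item[(a)] An $a\times b$ matrix over $\mathcal B$ has cost at most $a+b$.
\item[(b)] Both $T_1\oplus T_2$ and $T_1T_2$ have cost at most $\chi(T_1)+\chi(T_2)$.
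\item[(c)] Whenever they exist, $T^{-1}$ and $(I-T)^{-1}$ have cost at most $2\chi(T)$.
\item[(d)] $\chi(v_N(\lambda))\le6\chi(\lambda I_N)$.
\item[(e)] For an integer $h\ge1$, an integer $a\times b$ matrix with entries of modulus less than $2^h$ has cost at most $Ch(a+b)$.
\item[(f)] If $2^L$ divides $N$, then $\chi(2^LI_N)\le4N$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $T=UG^{-1}V$ and $T_i=U_iG_i^{-1}V_i$, where $U,U_i$ select rows and $V,V_i$ select columns. For $R\in\{0,I\}$ consider
\[
\begin{pmatrix}I&-T\\0&I\end{pmatrix},\qquad
\begin{pmatrix}G_1&-V_1U_2\\0&G_2\end{pmatrix},\qquad
\begin{pmatrix}R&-U\\V&G\end{pmatrix}.
\]
Their inverses contain the blocks $T$, $G_1^{-1}V_1U_2G_2^{-1}$ and $(R+T)^{-1}$, respectively. The third matrix is invertible exactly when $R+T$ is. Since $V_1U_2$ is a zero-one matrix, this proves (a), the product rule in (b), and (c). For the direct sum take $G_1\oplus G_2$.

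For (d), let $J$ be the lower shift matrix of order $N$. Then $v_N(\lambda)$ is the first column of $(I-\lambda J)^{-1}$, and $\chi(\lambda J)\le2N+\chi(\lambda I_N)\le3\chi(\lambda I_N)$.

For (e), binary expansion gives
\[
T=(T_0,\dots,T_{h-1})\,(v_h(2)\otimes I_b)
\]
with matrices $T_i$ over $\{0,\pm1\}$. The first factor costs at most $a+hb$. Up to permutations, the second is a direct sum of $b$ copies of $v_h(2)$. Since $2=(1,1)(1,1)'$ costs at most $6$, each copy costs at most $36h$.

For (f), let $H$ be the Sylvester--Hadamard matrix of order $2^L$. Its entries are $\pm1$ and $H^2=2^LI$. Hence $2^LI_N=(I_{N/2^L}\otimes H)^2$, and (a) and (b) apply.
\end{proof}

Put $s_0=7\cdot101^3$ and $L_0=28\cdot100^6$. The whole gain comes from the inequality
\begin{equation}\label{rho}
\rho:=\frac{2L_0}{s_0^2}=\frac87\Bigl(\frac{100}{101}\Bigr)^6>1 .
\end{equation}
The next lemma obtains two copies of any polynomial with $L_0$ coefficients from a constant matrix which has only $s_0^2<2L_0$ entries.

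\begin{lemma}
There are $P_0\in\mathbb Z[x]^{2\times s_0}$, $Q_0\in\mathbb Z[x]^{s_0\times2}$, a polynomial $D_0\in\mathbb Z[x]$ without zeros in $[2,\infty)$, and matrices $F_e\in\{0,\pm1\}^{s_0\times s_0}$ such that
\[
P_0(x)F_eQ_0(x)=D_0(x)\,x^eI_2,\qquad 0\le e<L_0 .
\]
\end{lemma}

\begin{proof}
Strassen (1969) gave linear forms $\alpha_i,\beta_i$ with coefficients in $\{0,\pm1\}$, and integer matrices $W_i$, such that all $2\times2$ matrices $B,Z$ over a commutative ring satisfy
\[
BZ=\sum_{i=1}^7\alpha_i(B)\beta_i(Z)W_i .
\]
Let $\xi$ be an indeterminate, $f=(1,\xi)'$ and $g=(1,\xi^2)'$. Put $p_i=W_i'f$, and define $q_i\in\mathbb Z[\xi]^2$ by $q_i'v=\beta_i(gv')$ for all $v$. Taking $Z=gv'$, multiplying by $f'$ on the left and transposing, we get
\[
(f'Bg)I_2=\sum_{i=1}^7\alpha_i(B)\,p_iq_i' .
\]
Letting $B$ run through the four matrix units gives numbers $\alpha_{iu}\in\{0,\pm1\}$ with
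\begin{equation}\label{strassen}
\xi^uI_2=\sum_{i=1}^7\alpha_{iu}\,p_iq_i',\qquad u=0,1,2,3 .
\end{equation}

Take further indeterminates $\eta$ and $x_{\nu,0},x_{\nu,1}$ for $\nu=1,2,3$. If $i\in\{1,\dots,7\}$ has binary digits $i_1,i_2,i_3$, put
\[
y^{(i)}=(x_{\nu,i_\nu})_{\nu\le3},\qquad z^{(i)}=(x_{\nu,1-i_\nu})_{\nu\le3}.
\]
Let $\Delta(y,z)=\prod_{\nu}(y_\nu-z_\nu)$ and $D_0=\prod_\nu(x_{\nu,0}-x_{\nu,1})$. If $i\ne j$, then $i_\nu=1-j_\nu$ for some $\nu$. Therefore
\begin{equation}\label{align}
\Delta(y^{(i)},z^{(j)})=0\quad(i\ne j),\qquad \Delta(y^{(i)},z^{(i)})=\varepsilon_iD_0,\quad\varepsilon_i=\pm1 .
\end{equation}

Let $a,b\in\{0,\dots,100\}^3$ be multi-indices and $h\in\{0,\dots,6\}$. Define column $(i,a)$ of $P_0$ and row $(h,b)$ of $Q_0$ to be
\[
(y^{(i)})^a\,p_i\qquad\text{and}\qquad\eta^h\sum_{j=1}^7(z^{(j)})^b\,q_j' .
\]
Both index sets have $s_0$ elements.

Fix $u$, $h$ and a monomial $M$ of degree at most $99$ in each of the six variables $x_{\nu,0},x_{\nu,1}$. The pair $(y^{(i)},z^{(i)})$ lists each of these variables once, so there is a monomial $M_i(y,z)$ with $M_i(y^{(i)},z^{(i)})=M$. The polynomial
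\[
\phi_i(y,z)=\varepsilon_i\alpha_{iu}\,\Delta(y,z)M_i(y,z)
\]
has coefficients in $\{0,\pm1\}$ and degree at most $100$ in each variable. Let the entry of $F$ in row $(i,a)$ and column $(h,b)$ be the coefficient of $y^az^b$ in $\phi_i$. Let the columns $(h',b)$ with $h'\ne h$ vanish. By (\ref{align}) and (\ref{strassen}),
\[
P_0FQ_0=\eta^h\sum_{i,j}\phi_i(y^{(i)},z^{(j)})\,p_iq_j'
=D_0\,M\eta^h\xi^u\,I_2 .
\]

Finally substitute $\xi=x$ and $\eta=x^4$, and replace the six other variables by $x^{28\cdot100^l}$, $l=0,\dots,5$. Then $M\eta^h\xi^u$ runs through all $x^e$ with $0\le e<L_0$. The polynomial $D_0$ becomes a product of differences of distinct powers of $x$, so it has no zero in $[2,\infty)$.
\end{proof}

We now prove the theorem in four steps.

\emph{Step 1: tensor powers.} For an integer $t\ge1$ put $m=2^t$, $s=s_0^t$ and $L=L_0^t$, so that $mL=\rho^ts^2$. For $0\le l<t$ let $x_l=2^{L_0^l}$. Write $e\in\{0,\dots,L-1\}$ in base $L_0$ as $e=\sum_le_lL_0^l$, and define
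\[
P=\bigotimes_lP_0(x_l),\quad Q=\bigotimes_lQ_0(x_l),\quad K_e=\bigotimes_lF_{e_l},\quad D=\prod_lD_0(x_l).
\]
Lemma 7.2 gives
\begin{equation}\label{tensor}
PK_eQ=D\,2^eI_m,\qquad0\le e<L .
\end{equation}
The matrices $K_e$ have entries in $\{0,\pm1\}$, and $D\ne0$. Since $P_0,Q_0,D_0$ are fixed and $\sum_lL_0^l\le L$, the integer $D$ and the integer entries of $P$ and $Q$ have modulus at most $2^{CL}$. Here and below $C$ does not depend on $t$.

\emph{Step 2: one small number.} Let $N\ge L$ be an integer. In case (i) assume that $2^L$ divides $N$ and put $\lambda=2^L$. In case (ii) put $\lambda=\theta_2$. In both cases $\chi(\lambda I_N)\le4N$, by Lemma 7.1(f) or (a). Consider the $2^{LN^2}$ sums
\[
\sum_{0\le e<L}\ \sum_{0\le a,b<N}\delta_{eab}\,2^e\theta_1^a\lambda^b,\qquad\delta_{eab}\in\{0,1\}.
\]
They are pairwise distinct. In case (i), transcendence shows that the sum determines the integer coefficient of each $\theta_1^a$, whose binary digit in position $e+Lb$ is $\delta_{eab}$. In case (ii), it determines the coefficient of each $\theta_1^a\theta_2^b$, whose digit in position $e$ is $\delta_{eab}$.

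All the sums lie in an interval of length $2^{CLN}$. Subtracting the two closest ones gives matrices $A_e\in\{0,\pm1\}^{N\times N}$ with
\[
z=\sum_{e<L}2^e\,v_N(\theta_1)'A_e\,v_N(\lambda),\qquad0<|z|\le\frac{2^{CLN}}{2^{LN^2}-1}.
\]
Hence, once $N$ exceeds a constant, the number $\zeta=Dz$ satisfies
\begin{equation}\label{small}
0<|\zeta|\le2^{-LN^2/2}.
\end{equation}

\emph{Step 3: many copies in series.} By (\ref{tensor}),
\[
\zeta I_m=P\,\bigl(I_s\otimes v_N(\theta_1)'\bigr)\Bigl(\sum_{e<L}K_e\otimes A_e\Bigr)\bigl(I_s\otimes v_N(\lambda)\bigr)\,Q .
\]
We bound the cost of the five factors by Lemma 7.1. By (e), the matrices $P$ and $Q$ cost at most $CL(m+s)\le CsN$. By (b) and (d), the second and fourth factors cost at most $CsN$. The middle factor is an integer matrix of order $sN$ with entries of modulus at most $L=L_0^t$, so by (e) it costs at most $CtsN$. Thus $\chi(\zeta I_m)\le CtsN$.

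The number $\zeta^{m-1}$ is an entry of $v_m(\zeta)$. By (d) and (c), $\chi(\zeta^{1-m})\le CtsN$. So $\zeta^{1-m}$ is an entry of $G_0^{-1}$ for an invertible matrix $G_0$ over $\mathcal B$ of order at most $CtsN$. Write $G_0=G_+-G_-$ with $G_\pm$ over $\mathcal A$, and put
\[
G=\begin{pmatrix}G_+&G_-\\I&I\end{pmatrix}.
\]
This matrix has entries in $\mathcal A$ and is invertible, and the upper left block of $G^{-1}$ is $G_0^{-1}$. Its order is at most $C_0tsN$ for a constant $C_0$. By (\ref{small}) and $m-1\ge m/2$,
\begin{equation}\label{gain}
\log\|G^{-1}\|_2\ge\frac{mLN^2}{6}=\frac{\rho^t(sN)^2}{6}.
\end{equation}

\emph{Step 4: choice of $t$ and $N$.} Let $k$ be large. We have $\log\rho>0.073$ and $\log(s_0L_0)<47$, so
\[
\frac{\log\rho}{\log L_0}>\frac{\log\rho}{\log(s_0L_0)}>\frac1{700}.
\]

In case (i), take the largest $t$ with $2^L\le\sqrt k$. Then $\rho^t=(\log k)^{\log\rho/\log L_0+o(1)}$, $t=O(\log\log k)$, and $ts$ is at most a power of $\log k$. Let $N$ be the largest multiple of $2^L$ with $C_0tsN\le k$.

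In case (ii), take the largest $t$ with $C_0tsL\le k$, and let $N=\lfloor k/(C_0ts)\rfloor$. Then $\rho^t=k^{\log\rho/\log(s_0L_0)+o(1)}$ and $t=O(\log k)$.

In both cases $N\ge L\to\infty$ and $sN\ge k/(2C_0t)$. Enlarge $G$ to order $k$ by an identity block. By (\ref{gain}),
\[
\log\|G^{-1}\|_2\ge\frac{\rho^t}{24C_0^2t^2}\,k^2 ,
\]
which proves both parts of Theorem 3.1. \qed

\bigskip
\noindent\textbf{Proof of Theorem 3.2.}
Choose atoms $a_0,a_1$ and $j$ further atoms whose ratios (\ref{ratios}) are algebraically independent. Let $G$ be the matrix of order $r-1$ given by Theorem 3.1. Let $Z$ be the $p\times n$ matrix with upper left block $G$ if $a_0\ne0$, with upper left block $G\oplus1$ if $a_0=0$, and with zeros elsewhere. Put
\[
X=a_0\mathbf 1_p\mathbf 1_n'+(a_1-a_0)Z .
\]
Each entry of $X$ is one of the chosen atoms, so
\begin{equation}\label{prob}
\Pr(\bX=X)\ge e^{-Cpn}\ge\exp\{-Cr^2w_j(r)\}.
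\end{equation}

If $a_0=0$, then $X$ has rank $r$ and $s_+(X)\le C/\|G^{-1}\|_2$. If $a_0\ne0$, then the last row and column of $Z$ vanish. Subtract the last row of $X$ from the other rows, and then the last column from the other columns. What remains is the block $(a_1-a_0)G$, the entry $a_0$ in position $(p,n)$, and zeros. The inverses of these two operations have norms at most $1+\sqrt p$ and $1+\sqrt n$.

In both cases, therefore, $X$ has rank $r$ and $s_+(X)\le C\sqrt{pn}/\|G^{-1}\|_2$. By (\ref{compare}) and Theorem 3.1, for large $n$,
\begin{equation}\label{real}
\log\|\bS^+\|_2\ge r^2w_j(r)^{10/7}\qquad\text{on }\{\bX=X\}.
\end{equation}
Since $w_j(r)\to\infty$, (\ref{prob}) and (\ref{real}) imply (\ref{main}).

Subtracting the sample mean replaces $X$ by $(a_1-a_0)ZH$, where $H=I-\mathbf 1_n\mathbf 1_n'/n$. In this case use the block $G\oplus1$ if $p<n$ and the block $G$ otherwise. The last column of $Z$ vanishes, so $\mathbf 1_n$ is not in its row space. Hence $ZH$ has the same rank $\min(p,n-1)$ as $Z$, and $s_+(ZH)\le s_+(Z)$. The conclusion follows as before. \qed

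\bigskip
\noindent\textbf{Proof of Theorem 3.3.}
We use the following special case of Theorem 1 of Tikhomirov (2016).

\begin{theorem}{\bf[Tikhomirov (2016)]}
Fix $\delta>1$ and a nondegenerate law on $\mathbb R$. There are $u_1,u_2>0$ such that, for all large $n_1\ge\delta n_2$, the smallest singular value of an $n_1\times n_2$ matrix with i.i.d.\ entries from this law exceeds $u_1\sqrt{n_1}$ with probability at least $1-e^{-u_2n_1}$.
\end{theorem}

We also use that a matrix $W$ of rank $l\ge1$ satisfies
\begin{equation}\label{minor}
s_+(W)\ge|\det W_0|\,/\,\|W\|_2^{l-1}
\end{equation}
for every $l\times l$ submatrix $W_0$. Indeed, the product of the nonzero singular values of $W$ is at least $|\det W_0|$.

(i) As the mean is zero, each atom satisfies $a=\sum_b\mu(\{b\})(a-b)$. So all atoms are algebraic multiples of $a_1-a_0$. After rescaling, we may assume that they are algebraic integers in a fixed number field. Put $\gamma=|a_1-a_0|$, and let $\pi_0$ be the smallest probability of an atom. Let $M$ be whichever of $\bX,\bX'$ has size $n_1\times n_2$ with $n_1>n_2$. We claim that for a constant $C_1$, all large $n$ and all integers $l\ge1$,
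\begin{equation}\label{tail}
\Pr\{s_+(M)\le n^{-C_1(l+1)}\}\le2^{n_1}(1-\pi_0)^{l(n_1-n_2)}.
\end{equation}
The argument uses dissociated sets, as in inverse Littlewood--Offord theory (Tao and Vu (2009)).

Suppose that $s_+(M)\le\epsilon$. Among the sets of rows forming a basis of the row space, choose a set $\mathcal I$ of maximal volume, and let $M_{\mathcal I}$ be the corresponding submatrix. By Cramer's rule, every row of $M$ is a combination of these rows with coefficients in $[-1,1]$. Also $s_+(M_{\mathcal I})\le\epsilon$. Choose, as a function of $M_{\mathcal I}$ alone, a unit vector $v$ in its row space with $\|M_{\mathcal I}v\|\le\epsilon$. Then every row $x'$ of $M$ satisfies
\begin{equation}\label{rows}
|x'v|\le\tau:=\sqrt{n_2}\,\epsilon .
\end{equation}

Choose, again as a function of $M_{\mathcal I}$, a maximal set $\mathcal J$ of indices such that every nontrivial $\{0,\pm1\}$-combination of $(v_i)_{i\in\mathcal J}$ has modulus greater than $2\tau/\gamma$. By maximality, each coordinate of $v$ is within $2\tau/\gamma$ of a $\{0,\pm1\}$-combination of these numbers. Hence $\|v-Tv_{\mathcal J}\|\le Cn\epsilon$ for a matrix $T$ over $\{0,\pm1\}$, and $W=M_{\mathcal I}T$ satisfies $\|Wv_{\mathcal J}\|\le Cn^2\epsilon$.

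The matrix $W$ has $|\mathcal J|$ columns. Its minors are algebraic integers whose conjugates have modulus at most $n^{C|\mathcal J|}$. A nonzero minor has field norm of modulus at least one, so its own modulus is at least $n^{-C|\mathcal J|}$. By (\ref{minor}), $s_+(W)\ge n^{-C|\mathcal J|}$. Let $u$ be the projection of $v_{\mathcal J}$ onto $\ker W$. Then $Tu\in\ker M_{\mathcal I}$ is orthogonal to $v$, and
\[
1\le\|v-Tu\|\le Cn\epsilon+\|T\|_2\frac{Cn^2\epsilon}{s_+(W)}\le n^{C_1(|\mathcal J|+1)}\epsilon .
\]
For $\epsilon=n^{-C_1(l+1)}$ this forces $|\mathcal J|\ge l$.

Now fix a set $\mathcal I$ and condition on $M_{\mathcal I}$. The entry law is a mixture which gives weight $2\pi_0$ to a fair choice between $a_0$ and $a_1$. In a row outside $\mathcal I$, condition on which coordinates in $\mathcal J$ are such fair choices, and on the values of all other coordinates. By the definition of $\mathcal J$, at most one outcome of the fair choices satisfies (\ref{rows}). So this row satisfies (\ref{rows}) with probability at most $(1-\pi_0)^{|\mathcal J|}$. There are at least $n_1-n_2$ independent rows outside $\mathcal I$, and a union bound over $\mathcal I$ proves (\ref{tail}).

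Since $c\ne1$, there are $l_0$ and $b>0$ such that the right side of (\ref{tail}) is at most $e^{-bln}$ for all $l\ge l_0$ and large $n$. Together with Theorem 7.1 and (\ref{compare}), this gives
\[
E\|\bS^+\|_2^q\le C+n^{C}e^{-u_2n_1}+\sum_{l\ge l_0}n^{Cl}e^{-bln}=C+o(1),
\]
where $C$ may depend on $q$. For each fixed $n$ the expectation is finite, because there are finitely many samples.

(ii) We give a classical argument from metric transcendence theory (cf.\ Bugeaud (2004)). For a nonzero $f\in\mathbb Z[x]$ with leading coefficient $a$ and roots $\alpha_i$, let $\mathsf M(f)=|a|\prod_i\max(1,|\alpha_i|)$ be its Mahler measure. It is multiplicative, and the sum of the moduli of the coefficients lies between $\mathsf M(f)$ and $2^{\deg f}\mathsf M(f)$. We claim that for almost every $\theta$ there is $C$ such that, for all integers $l\ge1$ and $h\ge0$,
\begin{equation}\label{measure}
|f(\theta)|\ge e^{-Cl(l+h)}\quad\text{whenever }f\ne0,\ \deg f\le l,\ \mathsf M(f)\le e^h .
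\end{equation}

There are at most $e^{Cl(l+h)}$ such polynomials. By the Borel--Cantelli lemma, almost every $\theta$ is at distance at least $e^{-Cl(l+h)}$ from all their roots, for all $l,h$, with a larger $C$ depending on $\theta$.

Let $f$ be irreducible of degree $l$, and let $\alpha$ be its root nearest to $\theta$. Then $|\alpha-\alpha_i|\le2|\theta-\alpha_i|$, so
\[
|f(\theta)|\ge2^{1-l}|\theta-\alpha|\,|f'(\alpha)| .
\]
The resultant $a^{l-1}\prod_if'(\alpha_i)$ is a nonzero integer, and $|f'(\alpha_i)|\le l2^le^h\max(1,|\alpha_i|)^{l-1}$. Hence $|f'(\alpha)|\ge(l2^le^{2h})^{1-l}$. This proves (\ref{measure}) for irreducible $f$. The general case follows by factorization, since degrees and logarithmic Mahler measures add.

The probabilities are rational and the mean is zero. So, up to a fixed common factor, the entries of $\bX$ are the values at $\theta$ of three fixed integer polynomials of degree at most one. Each minor is then the value of an integer polynomial with degree at most $Cn$ and Mahler measure at most $e^{Cn\log n}$. Now (\ref{measure}), (\ref{minor}) and (\ref{compare}) prove (ii). \qed

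\bigskip
\noindent\textbf{Proof of Theorem 4.1.}
For every value of $\hat\alpha$, (\ref{olse}) gives $\tr(\widehat\bPi\bPi_0)=(1-p/n)\tr(\bS^{-1}\bPi_0)$. By the Cauchy--Schwarz inequality,
\[
\|\widehat\bPi\|_F\ge\Bigl(1-\frac pn\Bigr)\frac{\lambda_{\min}(\bPi_0)}{\|\bPi_0\|_F}\|\bS^{-1}\|_2\ge\frac{\|\bS^{-1}\|_2}{C\sqrt p}.
\]
The matrix $\bS$ is invertible on the event $\{\bX=X\}$, and $\|\bSig^{-1}\|_F\le C\sqrt p$. The theorem follows from (\ref{prob}) and (\ref{real}). \qed

\bigskip
\noindent\textbf{Proof of Proposition 4.1.}
Rescaling the target does not change the estimator, so assume $\|\bPi_0\|_F^2=p$. Theorem 3.2 of Bodnar et al.\ (2013) states that, almost surely,
\[
\frac1p\|\bS^{-1}\|_F^2=\frac{\|\bSig^{-1}\|_F^2}{p(1-c)^2}+\frac{c\,(p^{-1}\tr\bSig^{-1})^2}{(1-c)^3}+o(1)
\]
and $\tr(\bS^{-1}\Theta)=(1-c)^{-1}\tr(\bSig^{-1}\Theta)+o(1)$ for nonrandom positive definite $\Theta$ of bounded trace norm. Apply this with $\Theta=I/p$, $\bPi_0/p$ and $\bSig^{-1}/p$. Put
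\[
V_n=\min_\beta\frac1p\|\bSig^{-1}-\beta\bPi_0\|_F^2,\qquad B_n=\frac{c}{1-c}\,(p^{-1}\tr\bSig^{-1})^2 .
\]
By (A1), $B_n$ is bounded away from zero. Substitution shows that (\ref{alpha}) and the minimizing $\alpha$ in the definition of $\mathcal E$ both equal $(1-c)V_n/(V_n+B_n)+o(1)$. This expression is nonnegative up to $o(1)$, so the same holds for $\max(\hat\alpha,0)$. The corresponding coefficients of $\bPi_0$ then also differ by $o(1)$. Hence $\mathcal E(\widehat\bPi_+)\to0$ in probability. By Theorem 7.1 the cutoff is active with probability tending to zero, so the same is true with the cutoff.

It remains to check uniform integrability. The estimator $\widehat\bPi_+$ multiplies the projection of $\bS^{-1}$ on $\bPi_0$, and the orthogonal remainder, by numbers in $[0,1]$. Thus $\|\widehat\bPi_+\|_F\le\|\bS^+\|_F$ and
\[
0\le\mathcal E(\widehat\bPi_+)\le C(1+\|\bS^+\|_2^2).
\]
With the cutoff, the second moment of the excess loss is at most $C+Cn^4e^{-u_2n}$, by Theorem 7.1. Without the cutoff, it is bounded under the additional assumptions by Theorem 3.3(i). \qed

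\section*{References}
{\small
\begin{description}
\item Abrams, A., Landau, Z., Pommersheim, J. and Srivastava, N. (2022). On eigenvalue gaps of integer matrices. arXiv:2212.07032.
\item Alon, N. and V\~u, V. H. (1997). Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A} 79.
\item Bodnar, T., Derumigny, A. and Parolya, N. (2026). Higher-order nonlinear shrinkage estimation of large-dimensional covariance and precision matrices. arXiv:2612.04254.
\item Bodnar, T., Gupta, A. K. and Parolya, N. (2013). Optimal linear shrinkage estimator for large dimensional precision matrix. arXiv:1308.0931.
\item Bodnar, T. and Parolya, N. (2024). Reviving pseudo-inverses: asymptotic properties of large dimensional Moore--Penrose and ridge-type inverses with applications. arXiv:2403.15792.
\item Bugeaud, Y. (2004). \emph{Approximation by Algebraic Numbers}. Cambridge University Press.
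\item Cadambe, V. R. and Jafar, S. A. (2008). Interference alignment and degrees of freedom of the $K$-user interference channel. \emph{IEEE Trans. Inform. Theory} 54.
\item Cook, R. D. and Forzani, L. (2011). On the mean and variance of the generalized inverse of a singular Wishart matrix. \emph{Electron. J. Stat.} 5.
\item Ledoit, O. and Wolf, M. (2004). A well-conditioned estimator for large-dimensional covariance matrices. \emph{J. Multivariate Anal.} 88.
\item Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. \emph{Ann. Statist.} 50.
\item Paul, W. J. (1976). Realizing Boolean functions on disjoint sets of variables. \emph{Theoret. Comput. Sci.} 2.
\item Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62.
\item Sarkar, P., Khare, K. and Srivastava, S. (2026). Moment bounds for condition numbers and singular values of high-dimensional Gaussian random matrices: applications and limitations. arXiv:2602.21487.
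\item Strassen, V. (1969). Gaussian elimination is not optimal. \emph{Numer. Math.} 13.
\item Tao, T. and Vu, V. (2009). Inverse Littlewood--Offord theorems and the condition number of random discrete matrices. \emph{Ann. of Math.} 169.
\item Tikhomirov, K. E. (2016). The smallest singular value of random rectangular matrices with no moment assumptions on entries. \emph{Israel J. Math.} 212; arXiv:1409.7975.
\item Valiant, L. G. (1979). Completeness classes in algebra. \emph{Proc. 11th ACM Symposium on Theory of Computing}.
\end{description}}

\end{document}
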